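\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Mending Distances and Clusters\\ when Almost All the Information is Missing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ arbitrary points in $\R^d$, and suppose that each is known only to lie on a $k$-dimensional affine subspace with an independent random direction. Daltrophe, Dolev and Lotker cluster such data when $k\le d/2$, the dimension is large, and the locations are normally distributed in separated unit balls.

We show that once $n$ is polynomially large, $O(\log n)$ known dimensions per point determine almost all the distances from every point, up to a factor $1\pm\gamma$, and that these distances can be computed in polynomial time. No cluster structure or distribution is assumed. As a result, arbitrary points in any number of unit balls can be clustered exactly for $k$ as large as $d-O(\log n)$, provided that the centers are $4+\gamma$ apart. For every $k\le d-1$ and $m$ balls, separation $O((nm)^{1/(d-k)})$ is enough. Neither the constant $4$ nor the factor $n^{1/(d-k)}$ can be improved.
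\end{abstract}

\section{Introduction}
An incomplete record confines a point of $\R^d$ to an affine subspace, or \emph{flat}. The dimension $k$ of the flat measures what is missing, and its codimension $r=d-k$ measures what is known. Clustering flats is hard in the worst case~\cite{LS}, so it is natural to study flats with random directions.

Daltrophe, Dolev and Lotker~\cite{DDL} consider $n$ random flats that come from $m$ unit balls whose centers are at least $\Delta$ apart. Their main theorem states that, for sufficiently large $d$, the flats can be clustered in polynomial time with probability $1-\epsilon$. It assumes $k\le\lfloor d/2\rfloor$, groups of equal size, and normally distributed locations, and it does not quantify $\Delta$ or $d$. Their method thresholds the distance between two flats. It cannot go further in $k$, since for $k\ge d/2$ any two random flats meet.

The difficulty is not specific to that method. When $r=o(\sqrt d)$, two flats cannot even tell us whether their hidden points are equal or far apart (Proposition~\ref{pro:lower}). The information has to come from the rest of the data. We use the rest of the data to find, for each hidden point $x_i$, a \emph{pivot} $y_i$ such that $x_i-y_i$ and $x_j-y_i$ have a negligible scalar product for almost every $j$. A flat of logarithmic codimension does reveal the distance from its hidden point to a known point. Pythagoras' theorem then gives $\|x_i-x_j\|$.

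\subsection*{Our contributions.}
Throughout, $1\le k\le d-1$ and $r=d-k$. For $R\ge2$ and $w,\epsilon\in(0,1/2]$ we write
\[
H=\frac{d\log(2R)}{w\epsilon}.
\]
The model is defined in Section~\ref{sec:pre}. The first theorem is our improvement of the main theorem of~\cite{DDL}.

\begin{thm}\label{thm:main}
For all $\alpha,\gamma\in(0,1]$ there is a constant $C$ with the following property. Let $\mathbf P$ consist of $n$ random $k$-flats through arbitrary points of $m$ $\Delta$-distinct unit balls. Call $\mathbf P$ \emph{large} if the points have norm at most $R$, each ball holds at least $wn$ of them, and $n\ge H^C$. In each of the following cases, $\mathbf P$ can be clustered exactly according to the balls, with probability at least $1-\epsilon$, in $poly(n,d)$ time.
\begin{enumerate}
\item[(a)] $\Delta\ge4+\gamma$, $r\ge\max\{\alpha d,\,C\log(n/\epsilon)\}$, and each ball holds more than $4\lceil4/\alpha\rceil$ points.
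\item[(b)] $\Delta\ge4+\gamma$, $r\ge C\log n$, and $\mathbf P$ is large.
\item[(c)] $\Delta\ge224\,(nm/\epsilon)^{1/r}$, $r\ge1$ is arbitrary, and $\mathbf P$ is large.
\end{enumerate}
\end{thm}

Parts (a) and (b) follow from a stronger result in which there are no balls at all. It is a Johnson--Lindenstrauss lemma for points that are each projected by a \emph{different} random map. Call a number $D_{ij}$ \emph{$\gamma$-accurate} if
\[
\bigl|D_{ij}-\|x_i-x_j\|^2\bigr|\le\gamma\max\{1,\|x_i-x_j\|^2\}.
\]

\begin{thm}\label{thm:dist}
For all $\alpha,\gamma\in(0,1]$ there is a constant $C$ with the following property. Given random $k$-flats through arbitrary points $x_1,\dots,x_n\in\R^d$, one can compute numbers $D_{ij}$ in $poly(n,d)$ time such that, with probability at least $1-\epsilon$, for every $i$ the number of indices $j$ for which $D_{ij}$ is not $\gamma$-accurate is at most
\begin{enumerate}
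\item[(a)] $2\lceil4/\alpha\rceil$, if $r\ge\max\{\alpha d,\,C\log(n/\epsilon)\}$;
\item[(b)] $wn$, if $r\ge C\log n$, all the points have norm at most $R$, and $n\ge H^C$.
\end{enumerate}
\end{thm}

\noindent\textit{Remarks:}
\begin{itemize}
\item The algorithms are given $\alpha,\gamma,w,R,\epsilon$, but not $m$. The degree of the polynomial depends only on $\alpha$ and $\gamma$. The threshold $1$ in the definition of accuracy is a choice of unit, and the ratio $R$ of the largest scale to this unit enters only through $\log R$.
\item Exact clustering is impossible in general for $\Delta=4$. For $k\ge d/2$ it is also impossible when $4\le\Delta\le cn^{1/r}$, where $c>0$ is absolute. So in Theorem~\ref{thm:main}(b) both the constant $4$ and the order $\log n$ are optimal, and for $k\ge d/2$ part (c) is optimal up to a factor $O((m/\epsilon)^{1/r})$.
\item Part (a) with $\alpha=1/2$ covers the range $k\le d/2$ of~\cite{DDL}, for any $n$ and any groups of at least $33$ flats. If $d-2k\ge C\log(n/\epsilon)$, groups of every size are allowed (Section~\ref{sec:small}).
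\end{itemize}

Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:main} proves the results for large data sets, and Section~\ref{sec:algo} collects the steps in pseudocode. Small groups are treated in Section~\ref{sec:small}, and sublinear and distributed execution in Section~\ref{sec:sub}. Section~\ref{sec:diss} compares the results and the techniques with earlier work. The lower bounds are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection*{General notation.}
The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ stand for the Euclidean scalar product and norm, also for matrices and tensors, and $\|\cdot\|_{op}$ is the operator norm. Logarithms are natural and points are counted with multiplicity. We count operations on real numbers. Gaussian and uniform draws and elementary functions have unit cost, and a symmetric eigendecomposition has polynomial cost.

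\subsection*{Model assumptions.}
The data set is $\mathbf P=\{P_1,\dots,P_n\}$ with $P_i=x_i+L_i$. The \emph{hidden points} $x_i$ are fixed. The directions $L_i$ are independent and uniform on the Grassmannian of $k$-dimensional linear subspaces of $\R^d$. The algorithm sees only the sets $P_i$.

In the parametric notation $P=At+a$ of~\cite{DDL}, this means that $A$ has independent, identically distributed, centered normal entries. The location $a$ is arbitrary, and it may be random if it is independent of the directions. Closed unit balls are \emph{$\Delta$-distinct} if their centers are at mutual distance at least $\Delta$. The \emph{cluster} of $i$ consists of those $j$ for which $x_j$ lies in the same ball as $x_i$.

\subsection*{Geometric and probabilistic definitions.}
Choose a uniformly random orthonormal basis of $L_i^\perp$, write it as the rows of an $r\times d$ matrix, and multiply on the left by the square root of an independent $r\times r$ Wishart matrix with $d$ degrees of freedom. By the polar decomposition, the result $G_i$ has independent $N(0,1)$ entries. Its kernel is $L_i$, so $b_i=G_ix_i$ can be computed from any point of $P_i$. The matrices $G_i$ are independent. The \emph{estimated distance} from $x_i$ to a known point $y$ is
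\[
\delta_i(y)=\|b_i-G_iy\|/\sqrt r=\|G_i(x_i-y)\|/\sqrt r .
\]

We use three standard facts.
\begin{itemize}
\item[(F1)] If $G$ is an $r\times d$ standard Gaussian matrix, $u,v$ are fixed and $0<\eta<1$, then $|\ip{Gu}{Gv}/r-\ip uv|\le\eta\|u\|\|v\|$ with probability at least $1-4e^{-r\eta^2/8}$. This is the $\chi^2$ tail bound~\cite[Chapter 2]{W} and polarization.
\item[(F2)] The largest singular value of an $N\times d$ standard Gaussian matrix exceeds $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$. For $N\ge d$, the smallest is below $\sqrt N-\sqrt d-t$ with at most the same probability~\cite{DS}.
\item[(F3)] If the coordinates of a vector $Z$ are polynomials of degree at most $T$ in independent Gaussians, then $\E\|Z\|^4\le9^T(\E\|Z\|^2)^2$. This is hypercontractivity~\cite[Chapters 9 and 11]{OD} for each coordinate, followed by Minkowski's inequality.
\end{itemize}

\section{$k$-flats Distances and Clustering}\label{sec:main}
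The procedure has three steps. From a small sample of flats we grow a forest whose nodes are points of $\R^d$. Every flat then walks down one tree to its pivot, which gives the distances. Finally, a vote turns the distances into clusters. One ingredient, Proposition~\ref{pro:dir}, is proved at the end of the section.

A \emph{sample} is a pair $(a,b)$ with $b=\ip ax$, where $a\sim N(0,I_d)$ and $x$ is chosen uniformly from $x_1,\dots,x_n$, independently of $a$. We first assume a supply of independent samples, and every estimate below uses fresh ones. Lemma~\ref{lem:real} will obtain them from $\mathbf P$.

\begin{proposition}\label{pro:dir}
For every $\beta\in(0,1/4]$ there are a constant $C_0$ and a procedure \textsc{Directions} with the following property. Given $y\in\R^d$, $s>0$, $w\in(0,1/2]$, $\theta\in(0,1)$ and $n\ge3$, it uses at most $(d\log n/(w\theta))^{C_0}$ samples and operations, and returns at most $w^{-C_0}\log n$ unit vectors. With probability at least $1-\theta-1/n$, the following holds for every $i$ with $x_i\ne y$, where $p=(x_i-y)/\|x_i-y\|$. If at least $wn$ indices $j$ satisfy
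\[
\|x_j-y\|\le s\quad\text{and}\quad|\ip{x_j-y}p|\ge4\beta s,
\]
then some returned vector $u$ has $\ip up\ge\beta/2$.
\end{proposition}

The following constants depend only on $\gamma$:
\[
\kappa=\frac\gamma{32},\quad K=\frac{512}\gamma,\quad\beta=\frac\kappa{64K},\quad\xi=\frac{\beta\kappa}{2K},\quad q=\Bigl\lceil\frac{450}{\xi^2}\Bigr\rceil+1,\quad\eta=\frac{\xi^2}{1024}.
\]
The \emph{scales} are $\sigma=1,2,4,\dots,\sigma_{\max}$, where $\sigma_{\max}$ is the least power of two that is at least $2R$. The \emph{local radius} $\rho_i$ is the least $\rho\ge1$ such that at least $wn$ hidden points are within $\rho$ of $x_i$. Thus $\rho_i\le\sigma_{\max}$. A point $y$ is \emph{$\sigma$-settled for $i$} if fewer than $wn$ indices $j$ satisfy
\begin{equation}\label{eq:settled}
\|x_j-y\|\le K\sigma\quad\text{and}\quad|\ip{x_j-y}{x_i-y}|\ge\kappa\sigma^2 .
\end{equation}

The forest is built from the largest scale down. Each scale has a set $\Lambda_\sigma$ of roots, and $\Lambda_{\sigma_{\max}}=\{0\}$.

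\emph{Growing.} From every root in $\Lambda_\sigma$ grow a tree of depth $q$. The children of a node $y$ are the points $y+\xi\sigma u$, where $u$ ranges over the output of \textsc{Directions} for $y$ and $s=K\sigma$.

\emph{Pruning.} If $\sigma\ge2$, put $\omega^2=8\log(1/w)/(9\sigma^2)$. For every node $y$ of scale $\sigma$, estimate
\begin{equation}\label{eq:kernel}
\Phi(y)=\E\cos\bigl(\omega(b-\ip ay)\bigr)=\frac1n\sum_{j=1}^nw^{\,4\|x_j-y\|^2/(9\sigma^2)}
\end{equation}
by averaging over $\lceil16/(w^4\theta)\rceil$ samples. Keep the nodes whose estimate is at least $3w^2/4$. Let $\Lambda_{\sigma/2}$ be a maximal subset of them with mutual distances greater than $6\sigma$. Should it have more than $4/w^2$ points, discard the excess.

The number of nodes is always at most some $N_0=(H\log n)^{O(1)}$ that does not depend on $\theta$. We take $\theta=\epsilon/(32N_0)$. The construction then uses at most $N=(H\log n)^{C_1}\ge N_0$ samples and operations, with $C_1=C_1(\gamma)$. If $n\ge H^C$ and $C$ is large enough in terms of $C_1$, then
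\begin{equation}\label{eq:size}
8HN^2\le n ,
\end{equation}
which we assume from now on.

\begin{lem}\label{lem:forest}
With probability at least $1-\epsilon/8$ the forest is \emph{good}, meaning that the following hold for every scale $\sigma$ and every $i$.
\begin{enumerate}
\item If a node $y$ of scale $\sigma$ and depth less than $q$ has $\|x_i-y\|\le16\sigma$ and is not $\sigma$-settled for $i$, then it has a child $y'$ with $\|x_i-y'\|^2\le\|x_i-y\|^2-\xi^2\sigma^2$.
\item If $\rho_i\le\sigma$, then some root in $\Lambda_\sigma$ is within $14\sigma$ of $x_i$.
\item If $\sigma<\sigma_{\max}$, then every root in $\Lambda_\sigma$ is within $6\sigma$ of a hidden point.
\end{enumerate}
\end{lem}

\begin{proof}
Given the past, a call of \textsc{Directions} fails with probability at most $\theta+1/n$. By Chebyshev's inequality, an estimate of~\eqref{eq:kernel} errs by more than $w^2/4$ with probability at most $\theta$. By~\eqref{eq:size}, $N_0(2\theta+1/n)\le\epsilon/8$. Suppose that none of these failures occurs.

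Let $y$ be as in the first item, so that at least $wn$ indices satisfy~\eqref{eq:settled}. By Cauchy--Schwarz, $\|x_i-y\|\ge\kappa\sigma/K$. With $p=(x_i-y)/\|x_i-y\|$, these indices have $|\ip{x_j-y}p|\ge\kappa\sigma/16=4\beta K\sigma$. Proposition~\ref{pro:dir} provides $u$ with $\ip u{x_i-y}\ge(\beta/2)\kappa\sigma/K=\xi\sigma$. The child $y+\xi\sigma u$ has the required property.

A node kept at scale $\sigma$ has $\Phi(y)\ge w^2/2$. The points farther than $3\sigma$ from $y$ contribute at most $w^4\le w^2/4$ to $\Phi(y)$. So at least $w^2n/4$ points are within $3\sigma$ of $y$, which proves the third item for $\sigma/2$. The balls of radius $3\sigma$ around the selected nodes are disjoint. Hence there are at most $4/w^2$ of them, and no excess is discarded.

The second item is clear for $\sigma_{\max}$. Assume it for $\sigma\ge2$, and let $\rho_i\le\sigma/2$. Start at a root within $14\sigma$ of $x_i$ and apply the first item repeatedly. After at most $196/\xi^2<q$ steps we reach a node $y$ that is $\sigma$-settled for $i$, with $\|x_i-y\|\le14\sigma$. There are at least $wn$ points $x_j$ within $\sigma/2$ of $x_i$. If $\|x_i-y\|\ge\sigma$, each of them has $\|x_j-y\|\le K\sigma$ and
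\[
\ip{x_j-y}{x_i-y}\ge\|x_i-y\|\bigl(\|x_i-y\|-\sigma/2\bigr)\ge\sigma^2/2,
\]
which is impossible at a settled node. So $\|x_i-y\|<\sigma$, and these points are within $3\sigma/2$ of $y$. It follows that $\Phi(y)\ge w^2$ and that $y$ is kept. By maximality, a point of $\Lambda_{\sigma/2}$ is within $6\sigma$ of $y$, and hence within $14(\sigma/2)$ of $x_i$.
\end{proof}

To run this on $\mathbf P$, draw in advance two lists of $N$ independent uniform indices, and build one forest from each list. An index $j$ supplies the sample formed by the first row of $G_j$ and the first entry of $b_j$. An index is \emph{fresh} for a forest if it does not occur in that forest's list.

\begin{lem}\label{lem:real}
With probability at least $1-\epsilon/2$, both forests are good and every index is fresh for at least one of them. At most $wn/8$ indices are not fresh for a given forest. Conditionally on the lists, each forest is independent of the matrices $G_j$ of its fresh indices.
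\end{lem}

\begin{proof}
The $2N$ indices fail to be distinct with probability at most $2N^2/n\le\epsilon/4$. Given any distinct indices, the rows that we use are independent standard Gaussians, exactly as in the model of independent samples. So the event that the indices are distinct and some forest is not good has probability at most $2\epsilon/8$, by Lemma~\ref{lem:forest}. The bound $N\le wn/8$ follows from~\eqref{eq:size}. Finally, a forest is a function of the matrices in its own list and of independent random choices.
\end{proof}

The \emph{pivot} $y_i$ is found in a forest for which $i$ is fresh. Take the least scale $\sigma$ at which some root $y\in\Lambda_\sigma$ has $\delta_i(y)\le15\sigma$, and start at such a root. As long as the current node $y$ has a child $y'$ with
\begin{equation}\label{eq:move}
\delta_i(y')^2\le\delta_i(y)^2-\xi^2\sigma^2/2,
\end{equation}
move to such a child. Let $y_i$ be the last node, and put
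\begin{equation}\label{eq:D}
D_{ij}=\delta_i(y_i)^2+\delta_j(y_i)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(b)]
We prove the bound $3wn$; running the procedure with $w/3$ then gives the theorem. Consider the event that, in both forests,
\begin{equation}\label{eq:JL}
\bigl|\delta_j(y)^2-\|x_j-y\|^2\bigr|\le\eta\|x_j-y\|^2\quad\text{for all nodes $y$ and all fresh $j$.}
\end{equation}
By (F1) and the independence in Lemma~\ref{lem:real}, it fails with probability at most $8n^2e^{-r\eta^2/8}$. This is at most $\epsilon/2$, since $r\ge C\log n$ and $\epsilon\ge1/n$. Assume~\eqref{eq:JL} and the event of Lemma~\ref{lem:real}, and fix $i$.

By Lemma~\ref{lem:forest}(2) and~\eqref{eq:JL}, the least scale that is at least $\rho_i$ has an admissible root. So the chosen scale satisfies $\sigma\le2\rho_i$. Along the walk $\delta_i\le15\sigma$, so every visited node is within $16\sigma$ of $x_i$, and there are at most $450/\xi^2<q$ moves. Write $y=y_i$. If $y$ were not $\sigma$-settled for $i$, the child $y'$ from Lemma~\ref{lem:forest}(1) would satisfy
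\[
\delta_i(y')^2\le\delta_i(y)^2-\xi^2\sigma^2+2\eta(16\sigma)^2=\delta_i(y)^2-\xi^2\sigma^2/2,
\]
and the walk would have continued. So $y$ is $\sigma$-settled for $i$.

Put $\ell_j=\max\{1,\|x_i-x_j\|\}$. Exclude the indices with $\ell_j<\rho_i$, those that satisfy~\eqref{eq:settled}, and those that are not fresh for the forest used. Each of the three sets has fewer than $wn$ members. We claim that every other $j$ satisfies
\begin{equation}\label{eq:angle}
|\ip{x_i-y}{x_j-y}|\le\gamma\ell_j^2/8 .
\end{equation}
If $\|x_j-y\|\le K\sigma$, the left side is below $\kappa\sigma^2\le4\kappa\rho_i^2\le\gamma\ell_j^2/8$. Otherwise $\|x_i-y\|\le(16/K)\|x_j-y\|\le\|x_j-y\|/2$. Then $\|x_j-y\|\le2\ell_j$, and the left side is at most $64\ell_j^2/K=\gamma\ell_j^2/8$.

By~\eqref{eq:angle}, the sum $\|x_i-y\|^2+\|x_j-y\|^2$ is within $\gamma\ell_j^2/4$ of $\|x_i-x_j\|^2$, and in particular it is at most $2\ell_j^2$. By~\eqref{eq:JL}, the error of $D_{ij}$ is at most $(\gamma/4+2\eta)\ell_j^2\le\gamma\ell_j^2$. The running time is polynomial because $N\le n$.
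\end{proof}

The exceptional pairs do not harm the clustering, by the familiar device of comparing neighborhoods.

\begin{lem}\label{lem:vote}
Suppose that every cluster has more than $2f$ members, and that for each $i$ the set $S_i$ differs from the cluster of $i$ in at most $f$ indices. Then $i$ and $j$ are in the same cluster if and only if $|S_i\triangle S_j|\le2f$.
\end{lem}

\begin{proof}
The symmetric difference of the clusters of $i$ and $j$ is either empty or of size greater than $4f$. Its size differs from $|S_i\triangle S_j|$ by at most $2f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Theorem~\ref{thm:dist}(b) with $\gamma/4$ and $w/3$. Within a ball, an accurate $D_{ij}$ is at most $4+\gamma$. Across two balls it is at least $(1-\gamma/4)(2+\gamma)^2>4+\gamma$. So Lemma~\ref{lem:vote} applies to $S_i=\{j:D_{ij}\le4+\gamma\}$ with $f=wn/3$.
\end{proof}

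The forests use a single equation from each sampled flat. They are therefore available for every $r$, even for hyperplanes.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Build the two forests with $\gamma=1$, and consider one that is good. Every $i$ has $\rho_i\le2$. By Lemma~\ref{lem:forest}, every root in $\Lambda_2$ is within $13$ of a center, and every center is within $29$ of a root. Since $\Delta\ge224$, a maximal subset of $\Lambda_2$ with mutual distances greater than $26$ consists of exactly one point $v_l$ within $13$ of each center $c_l$. Label every flat $P_j$ by the $v_l$ that minimizes $\delta_j(v_l)$.

Condition on the lists and on this forest. Let $j$ be fresh, let $x_j$ lie in ball $l$, and let $l'\ne l$. The vectors $u=x_j-v_l$ and $u'=x_j-v_{l'}$ satisfy $\|u\|\le14$ and $\|u'\|\ge\Delta/2$. Take $t=1/784$, so that $2t\|u\|^2\le1/2$. Then
\begin{align*}
\Pr\bigl(\|G_ju'\|\le\|G_ju\|\bigr)&\le\E e^{t(\|G_ju\|^2-\|G_ju'\|^2)}
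=\det\bigl(I-2tuu^\top+2tu'u'^\top\bigr)^{-r/2}\\
&=\bigl[(1-2t\|u\|^2)(1+2t\|u'\|^2)+4t^2\ip u{u'}^2\bigr]^{-r/2}\\
&\le(t\|u'\|^2)^{-r/2}\le(56/\Delta)^r .
\end{align*}
So the probability that a good forest mislabels one of its fresh flats is at most $2nm(56/\Delta)^r\le\epsilon/2$. For each $i$, choose a forest for which $i$ is fresh, and let $S_i$ be the set of indices that receive the same label as $i$ in that forest. Lemmas~\ref{lem:real} and~\ref{lem:vote}, with $f=wn/8$, complete the proof.
\end{proof}

It remains to prove Proposition~\ref{pro:dir}. Fix $y$ and $s$. For $x$ uniform among the hidden points, put
\[
v=\frac{x-y}s,\qquad\psi=v\,e^{-\|v\|^2/2},\qquad M_t=\E\,\psi^{\otimes t}.
\]
Note that $\|\psi\|\le1$, and hence $\|M_t\|\le1$. The next three propositions show how to sample $M_t$, how to approximate it without writing out its $d^t$ entries, and how to extract directions from it.

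\begin{proposition}\label{pro:est}
From one sample we can produce vectors $a_1,\dots,a_t$ and a scalar $c$ such that $X_t=c\,a_1\otimes\dots\otimes a_t$ satisfies $\E X_t=M_t$ and $\E\ip{X_t}Y^2\le\|Y\|^2$ for every fixed tensor $Y$.
\end{proposition}

\begin{proof}
Draw independent $g_1,\dots,g_t\sim N(0,I_d)$, let $\bar g$ be their average, and put $a_l=a/\sqrt t+g_l-\bar g$. Computing covariances shows that the $a_l$ are independent standard Gaussians. They are independent of $x$, and their sum is $\sqrt t\,a$. So we know
\[
\phi=\sqrt t\,(b-\ip ay)/s=\sum_l\ip{a_l}v .
\]
Let $c=\cos(\phi-t\pi/2)=\operatorname{Re}(\mathrm i^{-t}e^{\mathrm i\phi})$. Since $\E[a_le^{\mathrm i\ip{a_l}v}\mid x]=\mathrm i\psi$, we get $\E[X_t\mid x]=\psi^{\otimes t}$. The second claim holds because $|c|\le1$ and $a_1\otimes\dots\otimes a_t$ has identity second moment.
\end{proof}

The next proof follows the iterative projection method of~\cite{LL,DK25}; see also~\cite{CQW}. As $\psi$ may take $n$ different values, we cannot rely on low rank. We bound the discarded part in operator norm instead.

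\begin{proposition}\label{pro:compress}
Let $T\ge2$ and $\zeta,\theta\in(0,1)$. With $poly(d,T,1/\zeta,1/\theta)$ samples and operations we can compute a description of a tensor $\widehat M$ such that $\|\widehat M-M_T\|\le\zeta$ with probability at least $1-\theta$. Given any $g_1,\dots,g_{T-1}\in\R^d$, the contraction $\widehat M(g_1,\dots,g_{T-1},\cdot)\in\R^d$ can be computed within the same bound.
\end{proposition}

\begin{proof}
Put $\tau=\zeta^4/(48T^2)$ and $N_1=\lceil(T+1)d^2/(\tau^4\theta)\rceil$. We construct matrices $V_t$ with at most $1/\tau$ orthonormal columns in $(\R^d)^{\otimes t}$, of the form $V_0=1$ and $V_t=(V_{t-1}\otimes I)U_t$. Only the matrices $U_t$ are stored. This is enough to apply $V_t^\top$ to a product of vectors, by the recursion
\begin{equation}\label{eq:rec}
V_t^\top(a_1\otimes\dots\otimes a_t)=U_t^\top\bigl(V_{t-1}^\top(a_1\otimes\dots\otimes a_{t-1})\otimes a_t\bigr).
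\end{equation}

The matrix $B_t=\E\,\psi^{\otimes t}(\psi^{\otimes t})^\top$ is a rearrangement of $M_{2t}$. It is positive semidefinite with trace at most $1$, and so is
\[
A_t=(V_{t-1}\otimes I)^\top B_t(V_{t-1}\otimes I),
\]
which has at most $d/\tau$ rows. Replace $B_t$ here by an average of $N_1$ copies of $X_{2t}$, evaluate by~\eqref{eq:rec}, and symmetrize. By Proposition~\ref{pro:est}, the result $\widehat A_t$ has $\E\|\widehat A_t-A_t\|^2\le d^2/(\tau^2N_1)$. So $\|\widehat A_t-A_t\|\le\tau$ except with probability $\theta/(T+1)$.

The columns of $U_t$ are orthonormal eigenvectors of $\widehat A_t$ for the eigenvalues greater than $2\tau$. If the estimate is accurate, Weyl's inequality and the trace bound show that there are at most $1/\tau$ of them. If there are more, we stop and output zero. Finally, we estimate $V_T^\top M_T$ by the average $z$ of $N_1$ copies of $V_T^\top X_T$, and set $\widehat M=V_Tz$. Again $\|z-V_T^\top M_T\|\le\tau$ except with probability $\theta/(T+1)$. Each coordinate of a contraction of $\widehat M$ is computed by~\eqref{eq:rec}.

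Assume that all $T+1$ estimates are accurate. Let $\Pi_t=V_tV_t^\top$, and consider the orthogonal projection $Q_t=\Pi_{t-1}\otimes I-\Pi_t$. By the choice of $U_t$ we have $\|Q_tB_tQ_t\|_{op}\le3\tau$. This matrix is positive semidefinite with trace at most $1$, so $\|Q_tB_tQ_t\|^2\le3\tau$. If $\psi'$ is an independent copy of $\psi$, then
\begin{align*}
\|(Q_t\otimes I^{\otimes(T-t)})M_T\|^2&=\E\bigl[\ip{Q_t\psi^{\otimes t}}{Q_t\psi'^{\otimes t}}\ip\psi{\psi'}^{T-t}\bigr]\\
&\le\bigl(\E\ip{Q_t\psi^{\otimes t}}{Q_t\psi'^{\otimes t}}^2\bigr)^{1/2}=\|Q_tB_tQ_t\|\le\sqrt{3\tau}.
\end{align*}
The projections $Q_t\otimes I^{\otimes(T-t)}$, $1\le t\le T$, are mutually orthogonal and sum to $I-\Pi_T$. Hence $\|M_T-\Pi_TM_T\|^2\le T\sqrt{3\tau}=\zeta^2/4$, and $\|\widehat M-M_T\|\le\zeta/2+\tau\le\zeta$.
\end{proof}

We now contract with random vectors, in the spirit of the rounding in~\cite{BKS}. No decomposition of the tensor is needed.

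\begin{proposition}\label{pro:contract}
Let $M$ be a symmetric tensor of order $T\ge2$ with $\|M\|\le1$. Let $p$ be a unit vector with $\ip M{p^{\otimes T}}\ge\beta^T$, where $0<\beta\le1$, and suppose that $\|\widehat M-M\|\le\zeta:=(\beta/20)(\beta^2/2)^T$. For independent standard Gaussians $g_l$, the vector $\widehat Z=\widehat M(g_1,\dots,g_{T-1},\cdot)$ satisfies
\[
\Pr\Bigl(|\ip{\widehat Z}p|>\tfrac\beta2\|\widehat Z\|\Bigr)\ge\pi_0:=(\beta^2/12)^4\,81^{-T}e^{-2T/\beta^2}.
\]
\end{proposition}

\begin{proof}
Put $\lambda^2=2/\beta^2$, $\Sigma=I+\lambda^2pp^\top$ and $h_t=\ip M{(\Sigma^{\otimes t}\otimes I^{\otimes(T-t)})M}$ for $0\le t\le T$. Then $\beta^{2T}\le h_0\le1$, every $h_t$ is at least $h_0$, and $h_T\ge(1+\lambda^2)^T\beta^{2T}\ge2^T$. So $h_{t+1}\ge2h_t$ for some $t<T$. Fix this $t$.

Let $\Pr_t$ and $\E_t$ refer to the law in which $g_1,\dots,g_t$ are shifted by $\lambda p$, so that each of them has second moment $\Sigma$. For $Z=M(g_1,\dots,g_{T-1},\cdot)$, independence and the symmetry of $M$ give
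\[
\E_t\|Z\|^2=h_t,\qquad\E_t\ip Zp^2=\frac{h_{t+1}-h_t}{\lambda^2}\ge\frac{\beta^2}2h_t .
\]
Since $1+\lambda^2\le4/\beta^2$, we also have
\[
(\E_t\|\widehat Z-Z\|^2)^{1/2}\le(2/\beta)^T\zeta\le(\beta/20)\sqrt{h_t}.
\]
As $(2^{-1/2}-0.05)^2/1.05^2>1/3$, the triangle inequality yields
\[
\E_t\ip{\widehat Z}p^2\ge\frac{\beta^2}3\E_t\|\widehat Z\|^2>0 .
\]
Let $\mathcal E$ be the event in the statement. Splitting according to $\mathcal E$, and using Cauchy--Schwarz and (F3), we get
\[
\E_t\ip{\widehat Z}p^2\le\Bigl(\frac{\beta^2}4+3^T\sqrt{\Pr\nolimits_t(\mathcal E)}\Bigr)\E_t\|\widehat Z\|^2 .
\]
Hence $\Pr_t(\mathcal E)\ge(\beta^2/12)^29^{-T}$. The density of $\Pr_t$ with respect to the unshifted law has second moment $e^{\lambda^2t}$. A last application of Cauchy--Schwarz gives $\Pr(\mathcal E)\ge\Pr_t(\mathcal E)^2e^{-\lambda^2T}\ge\pi_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:dir}]
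Let $T$ be the least even integer with $2^T\ge1/w$. Then $1/\zeta$ and $1/\pi_0$ in Proposition~\ref{pro:contract} are bounded by a power of $1/w$ that depends only on $\beta$. Compute $\widehat M$ by Proposition~\ref{pro:compress}. Draw $\lceil2\pi_0^{-1}\log n\rceil$ independent contractions $\widehat Z$, and return $\pm\widehat Z/\|\widehat Z\|$ for each nonzero one.

Suppose that $i$ satisfies the hypothesis. Since $T$ is even,
\[
\ip{M_T}{p^{\otimes T}}=\E\ip\psi p^T\ge w(4\beta e^{-1/2})^T\ge w(2\beta)^T\ge\beta^T .
\]
If $\widehat M$ is accurate, Proposition~\ref{pro:contract} shows that the output misses $p$ with probability at most $n^{-2}$. A union bound over $i$ finishes the proof.
\end{proof}

\section{Algorithm}\label{sec:algo}
Algorithm~\ref{algo:1} collects the steps behind Theorem~\ref{thm:main}(b). Its first seven lines use no assumption on the clusters, and they form the algorithm of Theorem~\ref{thm:dist}(b).

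\begin{algorithm}[h]
\caption{Clustering flats through pivots}\label{algo:1}
\begin{algorithmic}[1]
\Require a set $\mathbf P$ of $n$ random $k$-flats, and $\gamma,w,R,\epsilon$.
\Ensure the partition of $\mathbf P$ into clusters.
\State Compute $(G_i,b_i)$ for every flat.
\State Grow and prune two forests, with parameters $\gamma/4$ and $w/9$.
\For{\textbf{each} $i$}
\State Choose a forest for which $i$ is fresh.
\State Walk by rule~\eqref{eq:move} to the pivot $y_i$.
\State Compute $D_{ij}$ for all $j$ by~\eqref{eq:D}.
\EndFor
\State $S_i\gets\{j:D_{ij}\le4+\gamma\}$ for every $i$.
\State Return the components of the graph joining $i,j$ when $|S_i\triangle S_j|\le2wn/3$.
\end{algorithmic}
\end{algorithm}

If a step is undefined, the algorithm returns an arbitrary answer. This happens only on the failure events that were already counted.

\section{Clustering with small groups}\label{sec:small}
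When a constant fraction of the dimensions is known, a bounded number of flats can replace the forest. The scalar product in~\eqref{eq:angle} no longer has to be small, because it can be estimated directly, as in~\cite{KSSKO}.

\begin{proof}[Proof of Theorem~\ref{thm:dist}(a)]
In this proof put $t=\lceil4/\alpha\rceil$ and $\eta=\alpha\gamma/1000$. We may assume $n>2t$. For every set $J$ of $t$ indices, let $y_J$ minimize $\sum_{j\in J}\delta_j(y)^2$. For each $i$, choose the set $J\not\ni i$ that minimizes $\delta_i(y_J)$. With $y=y_J$ and
\[
z_j=G_j^\top(b_j-G_jy)/r=G_j^\top G_j(x_j-y)/r,
\]
put $D_{ii}=0$ and $D_{ij}=\delta_i(y)^2+\delta_j(y)^2-2\ip{z_i}{z_j}$. This takes $n^{t+O(1)}poly(d)$ time.

We require the following for all $t$-sets $J$ and all distinct $i,j\notin J$, where $u=x_i-y_J$, $v=x_j-y_J$, and $z_j$ is formed with $y_J$:
\begin{itemize}
\item the $tr\times d$ matrix obtained by stacking $G_l$, $l\in J$, has least singular value at least $\sqrt{tr}/4$, and $\|G_j\|_{op}\le3\sqrt d$;
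\item the estimate of (F1) holds for $G_j$ with the pairs $(x_j-x_i,x_j-x_i)$, $(v,v)$ and $(u,v)$, and for $G_i$ with the pairs $(u,u)$ and $(u,z_j)$.
\end{itemize}
We have $tr\ge4d$, and in each use of (F1) the vectors are independent of the matrix. So by (F1) and (F2), all the requirements hold except with probability $O(n^{t+2}e^{-r\eta^2/8})\le\epsilon$.

Fix $i$. Let $J^*$ index the $t$ nearest neighbors of $x_i$ among the other points, and let $\rho$ be the largest of their distances to $x_i$. The vector $y_{J^*}-x_i$ is the image of $(G_l(x_l-x_i))_{l\in J^*}$ under the pseudoinverse of the stacked matrix. Hence
\[
\|y_{J^*}-x_i\|\le\frac4{\sqrt{tr}}\sqrt{2tr}\,\rho=4\sqrt2\,\rho .
\]
The chosen set $J$ therefore has $\|y_J-x_i\|\le4\sqrt{2(1+\eta)/(1-\eta)}\,\rho\le6\rho$.

Let $j\notin J\cup J^*\cup\{i\}$ and $\ell=\|x_i-x_j\|\ge\rho$. Then $\|u\|\le6\ell$, $\|v\|\le7\ell$ and $\|z_j\|\le9\|v\|/\alpha$. Since $\ip{z_i}{z_j}=\ip{G_iu}{G_iz_j}/r$ and $\ip u{z_j}=\ip{G_ju}{G_jv}/r$, we get
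\[
|\ip{z_i}{z_j}-\ip uv|\le\eta\|u\|(\|z_j\|+\|v\|)\le420\,\eta\ell^2/\alpha .
\]
Thus $|D_{ij}-\ell^2|\le(85+840/\alpha)\eta\ell^2\le\gamma\ell^2$.
\end{proof}

Theorem~\ref{thm:main}(a) now follows in the same way as part (b), from Lemma~\ref{lem:vote} with $f=2\lceil4/\alpha\rceil$.

If $d-2k\ge C\log(n/\epsilon)$, the pairwise approach of~\cite{DDL} removes the condition on the group sizes. Indeed, the difference set $P_i-P_j=(x_i-x_j)+L_i+L_j$ is a uniformly oriented $2k$-flat through $x_i-x_j$. By (F1) and a union bound, the squares of the estimated distances of these flats to the origin are all $(\gamma/4)$-accurate with probability at least $1-\epsilon$. So we may take $f=0$.

\section{Sublinear and distributed execution}\label{sec:sub}
The two forests are built from $(H\log n)^{O(1)}$ flats in $(H\log n)^{O(1)}$ time, which is polylogarithmic in $n$ for fixed $H$. After that, $D_{ij}$ depends only on the forests, their index lists and the two flats $P_i,P_j$, and it is computed within the same time bound. So the forests answer distance queries without reading the rest of the data. Once they are broadcast, processors that hold different flats can find their pivots without further communication. Producing the full clustering still requires reading every flat.

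\section{Discussion}\label{sec:diss}
The representation of incomplete records by flats goes back to Gao, Langberg and Schulman~\cite{GLS}. For worst-case axis-parallel flats, Lee and Schulman~\cite{LS} give approximation algorithms and hardness results. Eiben et al.~\cite{EFG} and Cho and Oh~\cite{CO} give approximation schemes for the means objective. These running times are exponential in the number of clusters and in the dimension of the flats. As in~\cite{DDL}, we avoid this dependence through the randomness of the directions. Our results do not apply to axis-parallel flats.

A random flat of codimension $r$ is equivalent to $r$ Gaussian linear measurements of its hidden point. If the hidden points take only $m$ values, the data therefore form a mixture of linear regressions. Chen, Li and Song~\cite{CLS} learn such mixtures in time subexponential in $m$. Diakonikolas and Kane obtain quasi-polynomial time~\cite{DK20}, and polynomial-time density estimation at a constant noise level~\cite{DK25}. Kong et al.~\cite{KSSKO} cluster batches of measurements by a spectral method that needs some batches of size about $\sqrt m$. Clustering from a separate random compression of each point is also studied in~\cite{PB}.

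The strongest result that we know in this line is due to Cao, Qi and Wang~\cite{CQW}. They learn the law of the mixture in polynomial time at every level of independent Gaussian noise, and they recover the $m$ vectors exactly when there is no noise. The latter is our problem with balls of radius zero, and there their bound is better than ours in having no dependence on $R$. Theorem~\ref{thm:main}(c) is the part of our work that is closest to it. In our setting, however, all $n$ points may differ, and the displacement of a point from its center does not act as noise independent of the measurement. At separation $4+\gamma$, locating the centers to within a large constant is not enough. In Theorem~\ref{thm:dist} there are no components to learn at all.

Several of our tools come from these works. Building a small subspace of tensors one order at a time is due to Li and Liu~\cite{LL}, was generalized in~\cite{DK25}, and produces a tensor train in the sense of~\cite{O}. Fourier statistics of the label appear in~\cite{CLS}. A bounded weight on the label and an additive analysis of the truncation errors appear in~\cite{CQW}. Shrinking the scale around a short list of candidates is used in~\cite{DK20,CQW}. Rounding by products of Gaussian linear forms is due to Barak, Kelner and Steurer~\cite{BKS}, and implicit tensors of finite mixtures are decoded by other means in~\cite{CQW,Z}. The bound on the length of our walk is an energy argument of the kind used for core-sets~\cite{BHI} and weak regularity~\cite{FK}.

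What we add is the reduction of distances to pivots, and the observation that a pivot can be reached using directions that are only weakly correlated with the target. Such directions can be found for an arbitrary point set (Propositions~\ref{pro:est}--\ref{pro:contract}). The walk has constant length, so its possible endpoints are polynomially many, and this is why logarithmic codimension is enough. The Johnson--Lindenstrauss lemma~\cite{JL} has the same order of dimension and preserves all pairs, but it applies one common projection to all the points.

\section{Conclusion}\label{sec:con}
Random flats of logarithmic codimension retain almost all the distances of a large point set, although a single pair of them may say almost nothing about its own distance. This gives exact clustering in polynomial time at the optimal separation constant, and the same construction clusters flats of every dimension up to $d-1$ at a larger separation.

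The exponents of our polynomials are large and grow as $\gamma\to0$, and we make no claim of practical efficiency. It remains open to find the least $n$ that allows polynomial time when $r=o(d)$, to remove the dependence on $\log R$, and to decide whether the factor $m^{1/r}$ in Theorem~\ref{thm:main}(c) is necessary.

\section{Appendix: The limits of recovery}
The following bounds hold regardless of the running time.

\begin{proposition}\label{pro:lower}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item Suppose that $\Delta=4$ and $3$ divides $n$, or that $k\ge d/2$ and $4\le\Delta\le cn^{1/r}$. Then every clustering algorithm fails with probability at least $1/2$ on some instance with two $\Delta$-distinct unit balls, each holding at least $n/3$ points, all of norm at most $\Delta+1$.
\item If $\gamma\le1/2$, $d\to\infty$ and $r=o(\sqrt d)$, then no algorithm returns a $\gamma$-accurate $D_{12}$ with probability $2/3$ on all point sets of norm at most $2\sqrt d$, however large $n$ is. In particular, Theorem~\ref{thm:dist}(b) must allow exceptional pairs.
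\end{enumerate}
\end{proposition}

\begin{proof}
For $\Delta=4$, put $n/3$ points at each of $0$, $2e_1$ and $4e_1$. The centers $\{e_1,5e_1\}$ and $\{-e_1,3e_1\}$ give different clusterings of the same input.

In the second case take the centers $0$ and $\Delta e_1$. Let each point independently choose one of the balls by a fair coin, and then a uniform position in it. A flat reveals the orthogonal projection $\Pi$ onto its normal space and the vector $\Pi x$. The projection of a uniform point $u$ of the unit ball has a radial, nonincreasing density. So the best guess of the ball is the nearer projected center, and its error probability is
\[
\pi_1=\Pr\bigl(u_1\ge\Delta\|\Pi e_1\|/2\bigr),
\]
with $u$ and $\Pi$ independent. In distribution, $u_1=g/(g^2+\chi^2_{d+1})^{1/2}$ and $\|\Pi e_1\|^2=\chi_r^2/(\chi_r^2+\chi_k^2)$, where $g\sim N(0,1)$ and the four variables are independent. Consider the events
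\[
g\ge\sqrt r,\qquad\chi^2_{d+1}\le2(d+1),\qquad\chi_k^2\ge k/4,\qquad\chi_r^2\le r/(8\Delta^2).
\]
Since $k\ge d/2$, together they imply $u_1\ge\sqrt{r/(4d)}\ge\Delta\|\Pi e_1\|/2$. For an absolute $c_1>0$, their probabilities are at least $c_1^r$, $1/2$, $3/16$ and $(c_1/\Delta)^r$. Here we use, in order, the Gaussian density, Markov's inequality, the Paley--Zygmund inequality, and the event that each of the $r$ squares is at most $1/(8\Delta^2)$. Hence $\pi_1\ge(c_2/\Delta)^r$ for an absolute $c_2>0$.

Take $c=\min\{c_2/3,1/20\}$, so that $n\pi_1\ge3$ and $n\ge80$. By independence, any rule guesses all the labels with probability at most $(1-\pi_1)^n$. So it finds the partition with probability at most $2e^{-3}<1/10$. Both balls hold at least $n/3$ points with probability at least $1-2e^{-n/18}>1/2$. Therefore the algorithm succeeds with probability below $1/5$ on some such instance.

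For the second item, let $x_1,x_2\sim N(0,I_d)$ be either equal or independent, and put all other points at the origin. Let the rows of $F_i$ be an orthonormal basis of $L_i^\perp$, and put $W=F_1F_2^\top$, so that $\E\|W\|^2=r^2/d\to0$. Given the directions, the observation $(F_1x_1,F_2x_2)$ is a centered Gaussian with covariance $\left(\begin{smallmatrix}I&W\\W^\top&I\end{smallmatrix}\right)$ in the first case and $I$ in the second. The relative entropy $-\frac12\log\det(I-WW^\top)$ tends to zero in probability. By Pinsker's inequality, the total variation distance between the two laws of the input tends to zero. But $\|x_1-x_2\|^2$ is $0$ in the first case and, with probability tending to one, at least $d$ in the second. The norms are at most $2\sqrt d$ with probability tending to one. So an algorithm as in the statement would distinguish the two laws.
\end{proof}

\end{document}
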